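\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\size}{size}
\allowdisplaybreaks

\begin{document}
\title{\bf The price of storage and batch size in renewable high-dimensional expected shortfall inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

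\begin{abstract}
Renewable methods for high-dimensional expected shortfall (ES) regression replace past batches by a summary and aim to retain offline accuracy. We ask when this is possible for a linear contrast that is named after the data have been discarded. Suppose that $N$ observations arrive in batches of size $n$, the $p\ge N$ coefficients are $s$-sparse, and $M\gtrsim p\log^2p$ bits are kept between batches. At a fixed tail level and under standard regularity conditions, we construct confidence intervals whose length is, up to logarithms,
\[
\frac1{\sqrt N}+\frac{s}{\sqrt{Nm}},\qquad m=\min\big\{N,\ \max(M/p,\ \sqrt{sn},\ s)\big\}.
\]
Our main result is a converse for all procedures and any number of batches. If $m\ge\sqrt N$ and $p$ exceeds a large enough power of $N$, this length is optimal up to an arbitrarily small power of $N$. In this sense, for $N^{1/4}\ll s\le N^{1/2}$, root-$N$ inference requires either $ps^2$ bits or batches of size $s^3$, and either suffices. The proof reduces a general streaming procedure to one that compresses each covariate separately, with errors that only add up over batches.
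\end{abstract}

\section{Introduction}

Expected shortfall is the mean outcome beyond a quantile, and ES regression describes how this tail mean depends on covariates. Since ES is elicitable only together with the quantile \citep{FZ}, it is usually fitted in two steps linked by an orthogonal score \citep{HTZ}. \citet{ZHTZ} developed estimation and debiased inference for sparse high-dimensional models of this kind.

When data arrive in batches, renewable methods update a summary and discard the observations \citep{LS,HLLH}. \citet{RWJG} proposed such a method for high-dimensional ES regression. It stores a $p\times p$ matrix, and its inference theory restricts the number of batches. \citet{WPYL} treat heavy tails and a prespecified contrast, again with $p\times p$ summaries. \citet{WGR} study the stability of renewable quantile regression over many small batches. These papers give sufficient conditions for particular algorithms. They leave open how much must be stored, and whether the number of batches matters to the problem or only to the method.

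We study these questions for contrasts $u^\top\theta^*$ of the ES coefficients whose loading $u$ is unknown while the stream is processed. An example is the total effect of a group of risk factors chosen later. A summary that stands in for the data should be able to answer such queries. With the full data, linear regression admits root-$N$ intervals for every loading when $s\log p\ll\sqrt N$ \citep{CCG}. Minimax lengths were studied by \citet{CG} and by \citet{XH}, who also connected the problem to sparse canonical correlation analysis.

Known memory lower bounds do not settle the matter. \citet{SD} consider sparse estimation with sublinear memory, and \citet{DS} consider a single correlated pair. The bounds of \citet{GHPS} for sparse principal components are at most linear in the dimension. Extending the method of \citet{Raz}, \citet{PGVSV} obtain bounds of order $dk/N^{2/j}$ for a $k$-sparse hidden direction in $\R^d$ along which $2j-1$ Gaussian moments are matched. Their bounds give nothing for a change of covariance, which is the obstacle to debiasing. Our contributions are as follows.

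(1). We prove a lower bound on the length of confidence intervals for every renewable procedure, in terms of its storage and its batch size (Theorem \ref{thm:lower}). It allows any number of batches and unlimited computation within each. It requires $p$ to exceed a large power of $N$, and it loses an arbitrarily small power of $N$.

(2). We construct procedures that attain this bound whenever $m\ge\sqrt N$ (Theorem \ref{thm:upper}). They need no sparsity of the inverse covariance and only two moments of the lower tail. One of them is not known to run in polynomial time.

(3). It follows that the number $b$ of batches has an unavoidable cost (Corollary \ref{cor}). With nearly linear storage and $b\le\min(s,N/s)$, the optimal length has the exponent of $N^{-1/2}+b^{1/4}(s/N)^{3/4}$. For example, let $s=N^{0.3}$. About $p$ bits support root-$N$ inference if the data come in one batch, but about $pN^{0.6}$ bits are needed if the same data come in $N^{0.2}$ batches.

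(4). The main tool is a general theorem on weakly correlated Gaussian columns hidden in a stream (Theorem \ref{thm:hidden}). It shows that evidence about such columns does not accumulate in a bounded summary, even when the pooled data identify them.

Section 2 describes the problem and the procedures, Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

{\bf Notations.} We write $\|v\|_r$ for vector norms and $\|W\|_2$ for the spectral norm. The map $\soft(v,\lambda)$ has coordinates $\mathrm{sgn}(v_j)(|v_j|-\lambda)_+$. The standard Gaussian law on $\R^N$ is $\gamma$. Total variation, relative entropy, entropy and mutual information are $\TV$, $\KL$, $\mathsf H$ and $\mathsf I$. For a variable $G$ with finitely many values, $\size(G)$ is the logarithm of their number. Unnumbered constants $c,C$ may change from line to line, and $a\lesssim a'$ means $a\le Ca'$.

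\section{Methodology}

\subsection{Model and renewable procedures}

Fix a level $\tau\in(0,1)$. We observe $N$ independent copies of $(Y,X)\in\R\times\R^p$, where the first coordinate of $X$ equals one and
\[
Q_\tau(Y\mid X)=X^\top\beta^*,\qquad ES_\tau(Y\mid X)=\frac1\tau\int_0^\tau Q_t(Y\mid X)\,dt=X^\top\theta^*.
\]
As in \citet{ZHTZ}, put $Z(\beta)=\min(Y-X^\top\beta,0)+\tau X^\top\beta$, so that $\E\{Z(\beta^*)\mid X\}=\tau X^\top\theta^*$. The two steps have the gradients
\[
g_q(\beta)=X\{\ind(Y\le X^\top\beta)-\tau\},\qquad g_e(\theta;\beta)=X\{X^\top\theta-Z(\beta)/\tau\}.
\]

The data arrive in $b=\lceil N/n\rceil$ batches $\mathcal D_1,\dots,\mathcal D_b$ of size $n\le N$, the last possibly smaller. A \emph{renewable procedure with storage $M$} starts from a fixed $S_0$ and computes
\[
S_t=f_t(S_{t-1},\mathcal D_t,U)\in\{0,1\}^M,\qquad t=1,\dots,b.
\]
The $f_t$ are arbitrary measurable maps, and $U$ is an independent random seed that costs no storage. The procedure then receives a unit vector $u$ and returns an interval determined by $(S_b,U,u)$. It may use $N$, $s$ and the constant $\kappa$ in the assumptions of Section 3. The tuning constants below depend only on $\tau$ and $\kappa$.

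\subsection{Online estimation}

The pilot estimators use stages of growing length, in the spirit of \citet{ANW}. Fix a step size $\eta$ and $q\in(0,1)$. Divide the first quarter of the stream into as many consecutive blocks as possible, of sizes $h_i=\lceil C_2q^{-i}s\log p\rceil$, $i=0,1,\dots$. The blocks need not align with the batches. Starting from $v_0=0$, compute
\begin{equation}\label{eq:rec}
v_{i+1}=\soft(v_i-\eta\hat g_i,\lambda_i),\qquad\lambda_i=C_1(\log p/h_i)^{1/2}.
\end{equation}
Here $\hat g_i$ is the coordinatewise median of the means of $g_q(v_i)$ over $\lceil C\log p\rceil$ nearly equal groups in block $i$. Let $\hat\beta$ retain the $s$ entries of the last iterate that are largest in absolute value. The same construction on the second quarter, with $g_e(v_i;\hat\beta)$, gives $\hat\theta$.

\subsection{Online inference}

The second half of the stream corrects the bias of $u^\top\hat\theta$ in one of two ways.

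\emph{Method R (stored rows).} Store $m_0\le N/4$ covariate vectors from the third quarter, and the mean $\bar g$ of $g_e(\hat\theta;\hat\beta)$ over the last quarter. Split the stored rows into blocks of sizes $h_i'=\lfloor(1-q)q^im_0\rfloor$, $0\le i<i_*$, where $i_*$ is the first index with $h'_i<\log p$. Let $\hat\Sigma_i$ be the mean of $XX^\top$ over block $i$. When $u$ arrives, put $u_0=u$ and
\[
u_{i+1}=\soft(u_i-\eta\hat\Sigma_iu_i,\lambda'_i),\qquad\lambda_i'=Cq^i(\log p/h'_i)^{1/2},\qquad w=\eta\sum_{i<i_*}u_i.
\]
The estimate is $u^\top\hat\theta-w^\top\bar g$. This method runs in polynomial time for any batch size.

\emph{Method B (correction within batches).} Suppose $bs\log p\le N$, and let $k=\lceil\{sN/(b\log p)\}^{1/2}\rceil$. Let batch $t$ have $n_t'$ observations in the second half, let $G_t$ be the sum of their $XX^\top$, and put $N'=\sum_tn'_t$. Choose $W_t$ of least Frobenius norm such that $\|W_t\|_2\le\kappa$ and
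\begin{equation}\label{eq:W}
\begin{split}
y^\top W_tG_tW_t^\top y&\le C(n_t'+k\log p),\\
|y^\top(W_tG_t-n_t'I_p)v|&\le C\{(n_t'k\log p)^{1/2}+k\log p\}
\end{split}
\end{equation}
for all $k$-sparse unit $y$ and $2s$-sparse unit $v$. Take $W_t=0$ if there is no solution. This is a simultaneous version of the program of \citet{JM}, and we know no efficient way to solve it. Accumulate only the mean $\tilde g$ of $W_tg_e(\hat\theta;\hat\beta)$ over the second half. The estimate is $u^\top\hat\theta-\bar u^\top\tilde g$, where $\bar u$ retains the $k$ largest entries of $u$ in absolute value. \citet{XH} split the loading in the same way.

\section{Theory}

Fix $\alpha\in(0,1/2)$ and a constant $\kappa$ that is sufficiently large in terms of $\tau$. Constants may depend on $(\tau,\alpha,\kappa)$. Put $\varepsilon=Y-X^\top\beta^*$ and $\Sigma=\E XX^\top$.

\begin{assumption}\label{a1}
The conditional distribution function of $\varepsilon$ satisfies $\kappa^{-1}\min(|t|,1)\le|F_{\varepsilon\mid X}(t)-\tau|\le\kappa|t|$ for all $t$. Moreover, $\E\{\min(\varepsilon,0)^2\mid X\}\le\kappa$.
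\end{assumption}

\begin{assumption}\label{a2}
The eigenvalues of $\Sigma$ lie in $[\kappa^{-1},\kappa]$, and $\E\exp\{(v^\top X)^2/\kappa^2\}\le2$ for all unit $v$. Each of $\beta^*,\theta^*$ has at most $s$ nonzero entries and Euclidean norm at most $\kappa$.
\end{assumption}

A procedure is \emph{valid} if its interval covers $u^\top\theta^*$ with probability at least $1-\alpha$ for each unit $u$ and each law satisfying these assumptions. Let $\cL^*$ be the infimum, over valid procedures with storage $M$, of the worst expected length over the same laws and loadings. Put
\[
m=\min\{N,\max(M/p,\sqrt{sn},s)\}.
\]

\subsection{Upper bounds}

\begin{proposition}\label{prop}
Let $p\ge N$ and $s\log p\le cN$. Under Assumptions \ref{a1}--\ref{a2}, with probability at least $1-C/p$,
\[
\|\hat\beta-\beta^*\|_2+\|\hat\theta-\theta^*\|_2\le C(s\log p/N)^{1/2}.
\]
\end{proposition}

\begin{theorem}[Attainable length]\label{thm:upper}
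Let $p\ge N$ and $s\log p\le cN$. Methods R and B give valid intervals with the respective radii
\[
C\Big\{\frac1{\sqrt N}+\frac{s\log p}{\sqrt{Nm_0}}\Big\},\qquad C\Big\{\frac1{\sqrt N}+b^{1/4}\Big(\frac{s\log p}N\Big)^{3/4}\Big\}.
\]
They use $O\{p(m_0+\log p)\log p\}$ and $O(p\log^2p)$ bits. Consequently, if $M\ge Cp\log^2p$,
\[
\cL^*\le C\Big\{\frac1{\sqrt N}+(\log p)^{3/2}\frac s{\sqrt{Nm}}\Big\}.
\]
\end{theorem}

The three terms $M/p$, $\sqrt{sn}$ and $s$ in $m$ correspond to Method R, Method B and the uncorrected estimate $u^\top\hat\theta$.

\subsection{Lower bounds}

\begin{theorem}[Necessary length]\label{thm:lower}
For every $\nu>0$ there is $C_\nu$ such that, if $N\ge C_\nu$ and $p\ge N^{C_\nu}$, then for all $1\le s,n\le N$ and all $M$,
\[
\cL^*\ge c\Big\{\frac1{\sqrt N}+N^{-\nu}\frac{s}{\{N\max(m,\sqrt N)\}^{1/2}}\Big\}.
\]
\end{theorem}

The proof uses only Gaussian linear models, and loadings that are normalized indicators of groups of coefficients. It therefore applies to mean and quantile regression as well.

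\begin{corollary}\label{cor}
Fix $c_0>0$. Let $N\to\infty$ with $\log p/\log N\to\infty$, $\log p=N^{o(1)}$, $s\le N^{1-c_0}$ and $M\ge Cp\log^2p$.
\begin{enumerate}
\item[(i)] If $m\ge\sqrt N$, then $\cL^*=N^{o(1)}\{N^{-1/2}+s(Nm)^{-1/2}\}$.
\item[(ii)] If $N^{1/4+c_0}\le s\le\sqrt N$, then $\cL^*=N^{-1/2+o(1)}$ if and only if
\[
\max\{M/(ps^2),\ n/s^3\}\ge N^{-o(1)}.
\]
\item[(iii)] If $M=pN^{o(1)}$ and $b\le\min(s,N/s)$, then $\cL^*=N^{o(1)}\{N^{-1/2}+b^{1/4}(s/N)^{3/4}\}$.
\item[(iv)] If $s\ge\sqrt N$, $M\le ps$ and $n\le s$, then $\cL^*=N^{o(1)}(s/N)^{1/2}$.
\end{enumerate}
\end{corollary}

In case (iv), no form of debiasing improves the exponent of the plug-in interval, although ample storage gives length $N^{o(1)}s/N$.

Theorem \ref{thm:lower} rests on a statement that does not involve regression. Fix $\nu\in(0,1/8)$ and integers $1\le s\le k\le N$. Let $I,J$ be disjoint sets with $|I|\le s$ and $|J|\le k$. Let $\Gamma$ be the law of a Gaussian matrix with columns $x_a\in\R^N$, $a\in I\cup J$, that satisfies the following condition.

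\begin{assumption}\label{a3}
The rows are independent and share a covariance matrix with unit diagonal and eigenvalues in $[1/2,2]$. Its inverse $\Omega$ satisfies $|\Omega_{aj}|\le\varrho:=N^{-\nu}/k$ for $a\ne j$, and $\Omega_{aj}=0$ for distinct $a,j\in J$. The column means satisfy $\|\mu_a\|_2\le N^{-\nu}$.
\end{assumption}

For $\cK\subseteq I\cup J$, define $P_\cK$ as follows. Start from an $N\times d$ standard Gaussian matrix. Choose distinct positions $c_a$, $a\in\cK$, uniformly at random, and overwrite these columns by the corresponding columns of an independent draw from $\Gamma$. The rows are presented in batches of size $n$.

\begin{theorem}[Hidden columns]\label{thm:hidden}
Suppose that Assumption \ref{a3} holds, $k^2\ge\max(N,sn)$ and $\min(N,M/d)\le2k$. If $N\ge C_\nu$ and $d\ge N^{C_\nu}$, then for every deterministic renewable procedure with storage $M$ and every $\cK$, the laws of $(S_b,(c_a)_{a\in\cK})$ under $P_\cK$ and $P_{I\cup J}$ are within $1/N$ in total variation.
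\end{theorem}

Thus the columns outside $\cK$ stay invisible even after the positions of the others are disclosed. For instance, take $J=\cK=\emptyset$ and $s=k$ columns with common correlation $\varrho/2$. For $n\le k\le N\le k^2$ and $d\ge N^{C_\nu}$, a memory of $dk$ bits cannot detect this sparse principal component. An exhaustive search detects it from $CkN^{2\nu}\log d$ stored rows.

The proof attaches to each column a label, which lists its low-order moments given the summary. We compare the stream with an ideal experiment in which each hidden column produces its label through a separate channel. In that experiment, the predictive density of one column given the other labels is nearly a polynomial of bounded degree. Its interaction with the other columns is therefore linear in its label, and so it commutes with the conditional expectation that describes forgetting. This lets us carry the comparison through each update. The labels refer only to the current summary, so their information content does not grow with the number of batches.

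\section{Conclusion}

For $m\ge\sqrt N$ and sufficiently high dimension, we have determined how the exponent of the optimal interval length depends on storage and batch size. In this range the best of three simple strategies is optimal: storing rows, correcting within each batch, or not correcting at all.

The bounds need not match when $m<\sqrt N$. There, single correlations of size $1/m$ can be detected from the pooled data, and Lemma \ref{lem:poly} no longer applies. The lower bound also does not cover $p$ comparable to $N$, or a single coefficient specified in advance. Efficient substitutes for Method B and tail levels tending to zero are further open directions.

\appendix
\section{Proof of main theorems}

\begin{proof}[Proof of Proposition \ref{prop}]
If $\|y-z\|_\infty\le\lambda$, then
\begin{equation}\label{eq:soft}
|\soft(y,\lambda)_j|\le|z_j|,\qquad|\soft(y,\lambda)_j-z_j|\le2\lambda.
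\end{equation}
Hence $\|\soft(y,\lambda)-v^*\|_2\le\|z-v^*\|_2+2\lambda\sqrt s$ for every $s$-sparse $v^*$.

Let $\Delta=\beta-\beta^*$ with $\|\Delta\|_2\le\kappa$. The assumptions and the Paley--Zygmund inequality give
\[
\Delta^\top\E g_q(\beta)\ge\kappa^{-1}\E\{|X^\top\Delta|\min(|X^\top\Delta|,1)\}\ge c\|\Delta\|_2^2,\qquad\|\E g_q(\beta)\|_2\le\kappa^2\|\Delta\|_2.
\]
We may thus fix $\eta$ and $q$ so that $\|\Delta-\eta\E g_q(\beta)\|_2\le q\|\Delta\|_2$ and $\|I_p-\eta\Sigma\|_2\le q$. Next, $Z(\beta)-Z(\beta^*)=\int_0^{X^\top\Delta}\{\tau-\ind(\varepsilon\le t)\}dt$, so
\begin{equation}\label{eq:orth}
|Z(\beta)-Z(\beta^*)|\le|X^\top\Delta|,\qquad|\E\{Z(\beta)-Z(\beta^*)\mid X\}|\le\kappa(X^\top\Delta)^2/2.
\end{equation}
Therefore
\begin{equation}\label{eq:mean}
\E g_e(\theta;\beta)=\Sigma(\theta-\theta^*)+r(\beta),\qquad\|r(\beta)\|_2\lesssim\|\beta-\beta^*\|_2^2.
\end{equation}

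For bounded parameters, both gradients have bounded variance in every unit direction. Suppose $\|v_i-v^*\|_2\le\kappa q^{i/2}$, where $v^*$ is $\beta^*$ or $\theta^*$. Chebyshev's inequality for the group means and Hoeffding's inequality for their median show that $\eta\hat g_i$ is within $\lambda_i$ of its population version in $\ell_\infty$, with conditional probability at least $1-p^{-3}$. In the quantile step, \eqref{eq:rec} then gives
\[
\|v_{i+1}-v^*\|_2\le(\kappa q+2C_1C_2^{-1/2})q^{i/2}\le\kappa q^{(i+1)/2}
\]
for large $C_2$. The final index satisfies $q^i\lesssim s\log p/N$, and keeping the $s$ largest entries at most doubles the error. This proves the bound for $\hat\beta$.

The ES step has the extra term $\eta\|r(\hat\beta)\|_2\lesssim s\log p/N$. Every block used has $q^{i/2}\ge(s\log p/N)^{1/2}$. So this term is a small multiple of $q^{i/2}$ when $c$ is small, and the same induction applies.
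\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Condition on the first half of the data and on the event of Proposition \ref{prop}. Put $\Delta=\hat\theta-\theta^*$, which is $2s$-sparse.

\emph{Method R.} By Bernstein's inequality, \eqref{eq:soft} and induction, with probability $1-C/p$ we have $\|u_i\|_2\le q^i$ for all $i$, and $e_i=u_{i+1}-(I_p-\eta\Sigma)u_i$ satisfies $\|e_i\|_\infty\le2\lambda_i'\lesssim q^{i/2}(\log p/m_0)^{1/2}$. Summing over $i$ gives $u-\Sigma w=u_{i_*}-\sum_ie_i$. Since $q^{i_*}\lesssim\min(1,\log p/m_0)$,
\[
\|u-\Sigma w\|_\infty\lesssim(\log p/m_0)^{1/2},\qquad\|w\|_2\lesssim1.
\]
By \eqref{eq:mean}, the error is $(u-\Sigma w)^\top\Delta-w^\top r(\hat\beta)-w^\top(\bar g-\E\bar g)$. The first two terms are $O(s\log p/\sqrt{Nm_0})$. The last has conditional variance $O(1/N)$.

\emph{Method B.} We have $k\ge s$ and $bk\log p\le2N$. Bernstein's inequality and a union bound over supports and nets show that $\Sigma^{-1}$ satisfies \eqref{eq:W} for all batches, with probability $1-C/p$. For observation $i$ in batch $t$, put $a_i=\bar u^\top W_tX_i$. The error equals
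\[
(u-\bar u)^\top\Delta-\frac1{N'}\sum_t\bar u^\top(W_tG_t-n'_tI_p)\Delta+\frac1{\tau N'}\sum_ia_i\{Z_i(\hat\beta)-\tau X_i^\top\theta^*\}.
\]
Since $\|u-\bar u\|_\infty\le k^{-1/2}$, the first two terms are at most
\[
C\{(s/k)^{1/2}+(bk\log p/N)^{1/2}\}\|\Delta\|_2\lesssim b^{1/4}(s\log p/N)^{3/4}.
\]
Put $d_i=X_i^\top(\hat\beta-\beta^*)$ and $T=(\sum_id_i^4/N)^{1/2}$. Markov's inequality gives $T\lesssim s\log p/N$ with probability $1-\alpha/4$, and \eqref{eq:W} gives $\sum_ia_i^2\lesssim N$. Given the covariates, \eqref{eq:orth} shows that the third term has mean $O(T)$ and variance at most
\[
C(1+\max_id_i^2)/N\lesssim1/N+T/\sqrt N\lesssim1/N+T^2.
\]
Chebyshev's inequality completes the analysis of both methods.

\emph{Storage.} Besides the stored rows, only $O(p\log p)$ numbers are carried between batches. All summands and covariates are at most $p^{10}$ in absolute value with probability $1-C/p$, by Chebyshev's inequality. Rounding to a fine enough grid $p^{-C}$ thus takes $O(\log p)$ bits per number and perturbs each update and each estimate by at most $p^{-5}$. The thresholds and radii absorb this error.

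For the last claim, take the best of Method R with $m_0\asymp\min\{N,M/(p\log p)\}$, Method B, and the plug-in interval of radius $C(s\log p/N)^{1/2}$. When $bs\log p>N$, the plug-in interval already satisfies the bound stated for Method B.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The term $c/\sqrt N$ follows from the usual two-point argument for the intercept of a Gaussian model. It dominates when $s<N^{1/4}$, so assume $s\ge N^{1/4}$. It suffices to obtain the second term with $N^{-2\nu}$ for each $\nu<1/8$. Put $d=p-1$, $k=\lceil\max(m,\sqrt N)\rceil$, $|I|=s_0=\lfloor s/2\rfloor$, $|J|=k$, and
\[
h=\tfrac14N^{-1/2-\nu},\qquad\varrho_0=N^{-\nu}/(2k),\qquad e_0=\varrho_0s_0h,\qquad\sigma_0^2=1-s_0\varrho_0^2.
\]
Let $\zeta_j$, $j\in J$, be independent copies of the variable in Lemma \ref{lem:mom}, with $D=\lceil24/\nu\rceil$. Given $\zeta$, generate each observation from independent standard normal variables $Y$ and $(G_a)$ by
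\begin{equation}\label{eq:sem}
X_i=G_i+hY\quad(i\in I),\qquad X_j=\sigma_0G_j+\varrho_0\sum_{i\in I}X_i+\zeta_jY\quad(j\in J).
\end{equation}
Place these covariates at distinct random positions among the $d$ nonconstant coordinates, the same for all observations. Let the other nonconstant covariates be independent standard normal. The loading $u$ equals $k^{-1/2}$ at the positions of $J$ and zero elsewhere. Call this mixture $P_+$, and obtain $P_-$ by reversing the sign of the response.

\emph{The parameter.} Completing the square in \eqref{eq:sem} shows that $Y$ given $X$ is normal with a linear mean and variance
\[
v_\zeta=(1+s_0h^2+\|\zeta\|_2^2/\sigma_0^2)^{-1}\in[1/2,1].
\]
The slope is $v_\zeta\zeta_j/\sigma_0^2$ at $j\in J$, it is $v_\zeta(h-\varrho_0\sum_j\zeta_j/\sigma_0^2)$ on $I$, and it vanishes elsewhere. Both $\beta^*$ and $\theta^*$ consist of these slopes and a bounded intercept. The slope vector and $\Sigma-I_p$ have norm $O(N^{-\nu})$.

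The expected number of nonzero $\zeta_j$ is at most $D^2k\varrho_0s_0=o(s)$. Hence Assumptions \ref{a1}--\ref{a2} hold with probability $1-o(1)$ over $\zeta$. Further, $\sum_j\zeta_j$ has mean $-ke_0$ and variance at most $4D^2khe_0=o(k^2e_0^2)$. With probability $1-o(1)$ under $P_+$, therefore,
\[
u^\top\theta^*\le-\Delta_0,\qquad\Delta_0:=\sqrt k\,e_0/4\ge cN^{-2\nu}s/\sqrt{Nk}.
\]
Under $P_-$ we have $u^\top\theta^*\ge\Delta_0$ with the same probability.

\emph{Indistinguishability.} Condition on the seed, on $\zeta$, and on the observed response vector $y$. We may assume $\|y\|_2\le2\sqrt N$, which has probability $1-o(1)$. The procedure is now a deterministic function of the covariate stream. Under $P_\pm$ the special columns are
\[
G_i\pm hy\quad(i\in I),\qquad\sigma_0G_j+\varrho_0\sum_{i\in I}G_i\pm(\zeta_j+e_0)y\quad(j\in J),
\]
where now $G_a\sim\gamma$. Their entries have unit variance. The off-diagonal entries of $\Omega$ are zero within $J$, $-\varrho_0/\sigma_0^2$ between $I$ and $J$, and $k\varrho_0^2/\sigma_0^2$ within $I$. So Assumption \ref{a3} holds.

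Apply Theorem \ref{thm:hidden} with $\cK=J$. Replacing the columns of $I$ in the data by independent noise changes the law of $(S_b,u)$ by at most $1/N$. After this replacement, average over $\zeta$. Given $y$ and $(G_i)_{i\in I}$, the columns of $J$ are independent. By Lemma \ref{lem:mom}, applied to $y/\sigma_0$, their joint laws under the two signs are within $kN^{-\nu D}=o(1)$. Thus the laws of $(S_b,U,u)$ under $P_+$ and $P_-$ are within $o(1)$.

A valid interval meets $(-\infty,-\Delta_0]$ with $P_+$-probability at least $1-\alpha-o(1)$. The same bound holds for meeting $[\Delta_0,\infty)$ under $P_-$, and hence under $P_+$. So with $P_+$-probability at least $1-2\alpha-o(1)$, the law satisfies the assumptions and the length is at least $2\Delta_0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Every fixed $\nu$ is eventually allowed in Theorem \ref{thm:lower}, which gives (i). In (ii), both $\sqrt N$ and $s$ are polynomially smaller than $s^2\le N$. The two theorems then make the stated length equivalent to $\max(M/p,\sqrt{sn})\ge s^2N^{-o(1)}$. In (iii) we have $m=\sqrt{sn}\ge\sqrt N$ and $n\asymp N/b$. In (iv) we have $m=s$.
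\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hidden}]
Put $\delta=N^{-10}$, $D=\lceil24/\nu\rceil$ and $A=N^{3D}$. In this proof, constants and the exponents in $N^{O(1)}$ depend only on $\nu$. We choose $C_\nu$ last, so that every factor $N^{O(1)}$ is dominated by the fixed powers of $d$ that occur.

Let $P_0$ be the law under which the data columns $x_c$, $c\le d$, are independent with law $\gamma$. Write $\avg_c=d^{-1}\sum_c$, and let $c_*$ denote a fresh uniform index. Let $[x]$ be $x$ with its entries clipped to $[-N,N]$ and rounded to multiples of $A^{-3}$. Let $\Phi(x)$ list all monomials of degree at most $D$ in the entries of $[x]$. Its dimension and its entries are bounded by $A$.

\medskip\noindent\emph{Step 1: labels.} We use \emph{stages} $\sigma$ of two kinds: $t=0,\dots,b$, and $t^+$ for $t=1,\dots,b$. Put $B_t=S_t$ and $B_{t^+}=(S_{t-1},\mathcal D_t)$. Apply Lemma \ref{lem:pin} under $P_0$ to the array $(c,[x_c])$, the variables $B_\sigma$ and $T=\lceil d^{1/5}\rceil$. Call the resulting sample of columns $\omega_0$. Define
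\[
\cF_\sigma=\text{the $\sigma$-field of }(\omega_0,B_\sigma),\qquad m_\sigma(c)=\E_0\{\Phi(x_c)\mid\cF_\sigma\}.
\]
Both $\cF_{t-1}$ and $\cF_t$ are contained in $\cF_{t^+}$. Lemma \ref{lem:pin} and Pinsker's inequality give
\begin{equation}\label{R1}
\E_0\avg_c\big\|\E_0\{\Phi(x_c)\mid\cF_\sigma,G\}-m_\sigma(c)\big\|_\infty\le d^{-1/100}\quad\text{if }\size(G)\le d^{1/8}.
\end{equation}

Let the label $\ell_t(c)$ be $m_t(c)$ rounded to multiples of $A^{-3}$. Let $\ell_{t^+}(c)$ consist of $\ell_{t-1}(c)$ and the entries of $[x_c]$ in batch $t$. The batches are independent given $\omega_0$. So each entry of $m_{t^+}(c)$ is an entry of $m_{t-1}(c)$ times a monomial in the batch entries of $[x_c]$. Hence, at every stage, $\ell_\sigma(c)$ determines $m_\sigma(c)$ to within $A^{-2}$. The list of all labels of one column has size $N^{O(1)}$.

Apply Lemma \ref{lem:pin} a second time, to the array of these lists, with a constant $B_1$ and $T=\lceil d^{1/20}\rceil$. Call this sample $\omega$. We have $\size(\omega)\le d^{1/9}$ and $\size(\omega_0,\omega)\le d^{1/2}$.

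\medskip\noindent\emph{Step 2: channels.} Let $W_t(\ell\mid x,\omega)$ be the $P_0$-conditional probability that $\ell_t(c_*)=\ell$, given $\omega$ and given that $x_{c_*}$ agrees with $x$ in the first $t$ batches. The channel $W_{t^+}$ appends the batch-$t$ entries of $[x]$ to the output of $W_{t-1}$. Consider the law
\begin{equation}\label{eq:ideal}
P_0(\omega)\,\gamma(dx)\,W_\sigma(\ell\mid x,\omega).
\end{equation}
Under it, let $\pi_\sigma(\ell\mid\omega)$ be the conditional law of the label, and let $\bar m_\sigma(\omega,\ell)$ be the conditional mean of $\Phi(x)$, set to zero on null labels.

The $P_0$-law of $(\omega,x_{c_*},\ell_\sigma(c_*))$ is within $d^{-1/4}$ of \eqref{eq:ideal}. To see this for stage $t$, split $x_{c_*}$ into its part $x'$ in the first $t$ batches and the rest $x''$. The relative entropy between the two laws is $\mathsf I(x';\omega)+\mathsf I(x'';\omega,x',\ell_t(c_*))$. The columns are independent, and the labels $\ell_t$ are functions of $\omega_0$ and the first $t$ batches. So each term is at most $\size(\omega_0,\omega)/d$, and Pinsker's inequality applies. The claim for $t^+$ follows from that for $t-1$.

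We record three consequences. First, for bounded $f$ and $\size(G)\le d^{1/40}$,
\begin{equation}\label{R2}
\E_0\Big|\avg_cf(\omega,G,\ell_\sigma(c))-\sum_\ell\pi_\sigma(\ell\mid\omega)f(\omega,G,\ell)\Big|\le d^{-1/100}\sup|f|.
\end{equation}
Indeed, adjoin the sign of the difference to $G$, and use Lemma \ref{lem:pin}, Pinsker's inequality and the comparison just proved.

Second,
\begin{equation}\label{R3}
\E_0\avg_c\|\bar m_\sigma(\omega,\ell_\sigma(c))-m_\sigma(c)\|_\infty\le\delta/A.
\end{equation}
By \eqref{R1} with $G=\omega$, the vector $\E_0\{\Phi(x_{c_*})\mid\omega,\ell_\sigma(c_*)\}$ is within $d^{-1/100}+2A^{-2}$ of $m_\sigma(c_*)$ in mean. Passing to \eqref{eq:ideal} changes it by at most $4A^2d^{-1/4}$ in mean.

Third, outside a set of $\omega$ of probability $2d^{-1/8}$, an input $x\sim N(\mu_a,I_N)$ gives
\begin{equation}\label{R4}
\mathsf I(x;\ell)\le C(M/d+1)\ \text{ for }W_t,\qquad\mathsf I(x;\ell)\le C(M/d+n\log N)\ \text{ for }W_{t^+}.
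\end{equation}
To prove this, keep the values $o$ of $\omega$ such that $P_0(o)\ge e^{-d/2}$ and the law $\gamma_o$ of $x_{c_*}$ given $o$ is within $d^{-1/8}$ of $\gamma$. Convexity and superadditivity of relative entropy give
\begin{align*}
\mathsf I(x_{c_*};\ell_t(c_*)\mid\omega=o)&\le\avg_c\E_0\big[\KL\{\mathrm{law}(x_c\mid S_t,\omega_0,\omega)\,\|\,\gamma\}\mid o\big]\\
&\le d^{-1}\E_0\{-\log P_0(S_t,\omega_0,\omega)\mid o\}\le M/d+1.
\end{align*}
Let $\pi'$ be the average of the law of $\ell_t(c_*)$ given $o$ and the uniform law on labels. The function $x\mapsto\KL\{W_t(\cdot\mid x,o)\|\pi'\}$ is bounded by $N^{O(1)}$ and has $\gamma_o$-mean at most $M/d+2$. Its mean under any input law bounds the mutual information for that input. The positive part of $N(\mu_a,I_N)-2\gamma_o$ has mass at most $\exp(-cN^{2\nu})+2d^{-1/8}$. This proves the first bound in \eqref{R4}. The appended entries have entropy $O(n\log N)$, which gives the second.

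\medskip\noindent\emph{Step 3: sampling positions from null data.} Fix a set $\cK$ of $K\le2N$ hidden columns. A \emph{scheme} orders them as $a=1,\dots,K$ and assigns a stage $\sigma_a$ to each. We require that no column of $J$ with a stage of the form $t^+$ precedes a column of $I$.

The \emph{ideal law} $\Pi$ of a scheme draws $\omega$ from $P_0$ and, independently, hidden columns from $\Gamma$. It then passes column $a$ through $W_{\sigma_a}$, independently for each $a$, to produce $\ell_a$. Let $F_a$ be the conditional density of column $a$ given $(\omega,\ell_{<a})$, with respect to $\gamma$. Take $F_a=1$ on $\Pi$-null histories. Abbreviate $\pi_{\sigma_a}(\ell\mid\omega)$ to $\pi_a(\ell)$, and put
\[
w_a(\ell)=\frac{\int F_a(x)W_{\sigma_a}(\ell\mid x,\omega)\gamma(dx)}{\pi_a(\ell)},\qquad\Xi=\prod_aw_a(\ell_a)=\frac{\Pi(\ell_1,\dots,\ell_K\mid\omega)}{\prod_a\pi_a(\ell_a)},
\]
with $0/0=0$. Note that $\Xi$ does not depend on the order.

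By \eqref{R4}, the hypotheses on $k$ and the rule on orders, Lemma \ref{lem:poly} applies to $F_a$ for each retained value of $\omega$. Here columns that come later or lie outside $\cK$ receive constant labels. Expand the polynomial of that lemma in monomials, and replace $x$ by $[x]$ at a cost of $O(A^{-2})$ in $L^1(\gamma)$. This yields vectors $\vartheta_a=\vartheta_a(\omega,\ell_{<a})$ such that
\[
\|\vartheta_a\|_1\le A,\qquad\epsilon_a:=\|F_a-\vartheta_a^\top\Phi\|_{L^1(\gamma)},\qquad\E_\Pi\epsilon_a\le\delta.
\]
On the remaining histories we use the polynomial $1$. Put $\tilde w_a=\min(w_a,2A^2)$. We have $\sum_\ell\pi_a|w_a-\vartheta_a^\top\bar m_{\sigma_a}|\le\epsilon_a$ and $|\vartheta_a^\top\bar m_{\sigma_a}|\le A^2$. Therefore
\begin{equation}\label{eq:w}
\begin{gathered}
\sum_\ell\pi_a|\tilde w_a-\vartheta_a^\top\bar m_{\sigma_a}|\le\epsilon_a,\qquad\sum_\ell\pi_a(w_a-\tilde w_a)\le\epsilon_a,\\
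\sum_\ell\pi_aw_a\ind(w_a>2A^2)\le2\epsilon_a.
\end{gathered}
\end{equation}

The \emph{sampler} $Q$ of the scheme first draws the data, $\omega_0$ and $\omega$ from $P_0$. It then draws positions $\mathbf c=(c_1,\dots,c_K)$ in turn, setting $\ell_a=\ell_{\sigma_a}(c_a)$. The conditional probability of $c_a=c$ is
\[
\frac{\tilde w_a(\ell_{\sigma_a}(c))}{dz_a},\qquad z_a=\avg_c\tilde w_a(\ell_{\sigma_a}(c)),
\]
and the draw is uniform if $z_a=0$. Extend $P_0$ by making $\mathbf c$ independent and uniform on $\{1,\dots,d\}^K$, and let $\xi=dQ/dP_0$. Under $Q$ the data have exactly their null law. So \eqref{R1}--\eqref{R3} hold under $Q$, with $G$ built from the draws. We prove three facts.

\smallskip\emph{(a) The laws of $(\omega,\ell_1,\dots,\ell_K)$ under $Q$ and $\Pi$ are within $2K\delta$.}

Let $f(\omega,\ell_{\le a})\in[0,1]$. Since $\avg_c(\tilde w_af)\le z_a$ and $\sum_\ell\pi_a\tilde w_a\le1$, two uses of \eqref{R2} give
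\[
\E_Qf\ge\E_Q\avg_c(\tilde w_af)-\E_Q(z_a-1)_+\ge\E_Q\sum_\ell\pi_a\tilde w_af-\delta.
\]
The last sum is a function of $(\omega,\ell_{<a})$ with values in $[0,1]$. By \eqref{eq:w}, its $\Pi$-mean is at least $\E_\Pi f-\delta$. So each draw increases the distance by at most $2\delta$.

\smallskip\emph{(b) Let $Q'$, with density $\xi'$, come from a scheme that gives each column the same stage, in the same or another order. Then}
\begin{equation}\label{eq:b}
\E_Q\min(1,|\xi'/\Xi-1|)\le CK^2\delta,\qquad\TV(Q,Q')\le CK^2\delta.
\end{equation}

Evaluate the weights $w'_a$ and normalizers $z'_a$ of $Q'$ at the positions drawn by $Q$. By (a) and \eqref{eq:w}, we have $\Xi>0$ and all $w'_a(\ell_a)\le2A^2$, except with probability $CK\delta$. By (a), \eqref{R2} and \eqref{eq:w}, $\E_Q\min(1,|z_a'-1|)\le CK\delta$ for each $a$. When no weight is truncated and $\Xi>0$, we have $\xi'=\Xi/\prod_az_a'$. This proves the first bound, where the integrand is read as $1$ if $\Xi=0$. It also holds for $\xi$, and $\TV(Q,Q')=\E_Q(1-\xi'/\xi)_+$ gives the second.

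\smallskip\emph{(c) Let $Q'$ be obtained by changing the stage of the last column from $\sigma$ to $\sigma'$, where $\cF_{\sigma'}\subseteq\cF_\sigma$. Then $Q$ and $Q'$ are within $CK\delta$ on the $\sigma$-field generated by $(\cF_{\sigma'},\omega,\mathbf c)$.}

The two samplers share $G=(\omega,c_{<K},\ell_{<K})$, and hence $\vartheta_K$ and $\epsilon_K$. Regard the $Q$-law of $c_K$, given everything drawn before it, as a vector in $\R^d$. By \eqref{eq:w}, \eqref{R2} and \eqref{R3}, its $\ell_1$-distance from $(\vartheta_K^\top m_\sigma(c)/d)_c$ is at most $2\epsilon_K$ plus a nonnegative term of mean $O(\delta)$. Now condition on $(\cF_{\sigma'},G)$. By \eqref{R1} at both stages and the tower property,
\[
\E_Q\avg_c\|\E_Q\{m_\sigma(c)\mid\cF_{\sigma'},G\}-m_{\sigma'}(c)\|_\infty\le2d^{-1/100}.
\]
So the $Q$-law of $c_K$ given $(\cF_{\sigma'},G)$ is within $2\epsilon_K$, plus a term of mean $O(\delta)$, of $(\vartheta_K^\top m_{\sigma'}(c)/d)_c$. The same holds for $Q'$. The claim follows because $\E_Q\min(1,\epsilon_K)\le CK\delta$ by (a).

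\medskip\noindent\emph{Step 4: induction over batches.} Let $Q_\sigma$, with $\xi_\sigma$ and $\Xi_\sigma$, be the sampler that gives stage $\sigma$ to all columns and orders $I$ before $J$. For $\sigma'\in\{t-1,t\}$,
\begin{equation}\label{eq:two}
Q_{t^+}\text{ and }Q_{\sigma'}\text{ are within }CK^3\delta\text{ on }(\cF_{\sigma'},\omega,\mathbf c).
\end{equation}
Indeed, move each column of $J$ in turn to the last place by (b), and change its stage by (c). The columns of $I$ stay in front, so these orders are allowed. Afterwards every order is allowed, and we treat the columns of $I$ in the same way.

For distinct positions, let $L_t$ be the likelihood ratio, hidden against null, of the rounded batch-$t$ entries of the columns $c_1,\dots,c_K$. Put $L_t=1$ if two positions coincide. The law with density $L_1\cdots L_b$ relative to $P_0$ is within $\delta$ of $P_\cK$. This is because collisions and clipping have negligible probability, and the exact log-likelihood ratio varies by at most $N^{6}A^{-3}$ on an unclipped rounding cell.

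The rows of $\Gamma$ are independent, and $W_{t-1}$ uses only the first $t-1$ batches. Hence $\Xi_{t^+}=\Xi_{t-1}L_t$ for distinct positions. A draw with $z_a\ge1/2$ repeats a position with probability at most $4KA^2/d$. Apply \eqref{eq:b} to $Q_{t^+}$ and to $Q_{t-1}$, and transfer the latter bound to $Q_{t^+}$ by \eqref{eq:two}. This gives
\begin{equation}\label{eq:chi}
\E_{Q_{t^+}}(1-\chi)\le CK^3\delta,\qquad\chi:=\min(1,\xi_{t-1}L_t/\xi_{t^+}).
\end{equation}

Define
\[
R_t=\E_0(L_1\cdots L_t\mid\cF_t,\omega,\mathbf c),\qquad e_t=\E_0(\xi_t-R_t)_+.
\]
Both $R_t$ and $\xi_t$ are probability densities on $(\cF_t,\omega,\mathbf c)$, and $e_t$ is their total variation distance. Since $W_0$ ignores its input, $e_0=0$.

Given $\cF_{t-1}$ and the indices in $\omega$, the batches before $t$ are independent of the remaining batches. Each label in $\omega$ is then a function of only one of these two groups. So the independence persists given all of $\omega$, and
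\[
R_t=\E_0(R_{t-1}L_t\mid\cF_t,\omega,\mathbf c).
\]
Put $\chi'=\min(1,R_{t-1}/\xi_{t-1})$, reading $\chi$ or $\chi'$ as $1$ when its denominator vanishes. Then $R_{t-1}L_t\ge\chi\chi'\xi_{t^+}$ and $\E_{Q_{t-1}}(1-\chi')=e_{t-1}$. Using \eqref{eq:two} with $\sigma'=t$, and then \eqref{eq:chi} and \eqref{eq:two} with $\sigma'=t-1$, we obtain
\[
e_t\le CK^3\delta+\E_{Q_{t^+}}(1-\chi\chi')\le e_{t-1}+CK^3\delta.
\]
Thus the laws of $(S_b,\mathbf c)$ under $P_\cK$ and $Q_b$ are within $CN^{-6}$.

Finally, apply this conclusion both to $\cK$ and to $I\cup J$. The labels and channels of Steps 1 and 2 are the same in the two cases. At stage $b$ every order is allowed, so by (b) the sampler for $I\cup J$ may draw the columns of $\cK$ first. Those draws are exactly the sampler for $\cK$. The theorem follows.
\end{proof}

\section{Technical Lemmas}

The first lemma is a form of the pinning, or correlation rounding, argument of \citet{Mon} and \citet{RT}.

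\begin{lemma}\label{lem:pin}
Let $v(1),\dots,v(d)$ be random elements of a set with at most $e^H$ points. Let $B_1,\dots,B_L$ be any random variables, and let $T$ be a positive integer. Let $i_1,i_2,\dots$ be independent uniform indices, independent of these variables. There is a nonrandom $j\le T^2$ such that $\omega=(i_r,v(i_r))_{r\le j}$ has the following property. For every finite-valued $G$ on any extension of the probability space, every $l\le L$ and a fresh uniform index $c_*$,
\[
\mathsf I(G;v(c_*)\mid B_l,\omega)\le\{\size(G)+LH\}/T.
\]
\end{lemma}

\begin{proof}
Let $h_l(j)$ be the entropy of $v(c_*)$ given $B_l$ and the first $j$ pairs. It is nonincreasing in $j$ and lies in $[0,H]$. So some $j\in\{0,T,\dots,(T-1)T\}$ satisfies $\sum_l\{h_l(j)-h_l(j+T)\}\le LH/T$. Fix this $j$ and any $G$, and let $V$ list the values of $v$ at $T$ fresh indices. Then
\[
Th_l(j+T)\le\mathsf H(V\mid B_l,\omega)\le\size(G)+T\,\mathsf H(v(c_*)\mid B_l,\omega,G).
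\]
Combining the two inequalities proves the claim.
\end{proof}

Let $U_\lambda f(x)=\int f(\lambda x+\sqrt{1-\lambda^2}\,z)\gamma(dz)$. This operator multiplies the Hermite component of degree $i$ by $\lambda^i$. We use three standard facts \citep[see][]{BGL}.
\begin{itemize}
\item Hypercontractivity: $\|U_\lambda f\|_2\le\|f\|_{1+\lambda^2}$.
\item Entropy decay: $\KL(U_\lambda f\cdot\gamma\,\|\,\gamma)\le\lambda^2\KL(f\gamma\,\|\,\gamma)$ for a probability density $f$.
\item Concentration: a $1$-Lipschitz function exceeds its $\gamma$-mean by $\sqrt{2L}$ with probability at most $e^{-L}$.
\end{itemize}

\begin{lemma}\label{lem:poly}
Let Assumption \ref{a3} hold with $k^2\ge N\ge C_\nu$, and fix a column $a$. Pass each other column $x_j$ independently through a channel with finite output $\ell_j$. Put $r_j=\min\{N,\mathsf I(x_j;\ell_j)\}$ and $L=\log^2N$. Suppose that $r_j\le Lk^2/s$ for all $j$. If $a\in I$, suppose also that $r_j\le Lk$ for all $j\in J$. Let $F$ be the conditional density of $x_a$ given $\ell=(\ell_j)$, with respect to $\gamma$. There is a polynomial $F^D$ depending on $\ell$, of degree at most $D=\lceil24/\nu\rceil$, such that
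\[
\|F^D\|_{L^2(\gamma)}\le e,\qquad\E\|F-F^D\|_{L^1(\gamma)}\le N^{-11}.
\]
\end{lemma}

\begin{proof}
\emph{An intermediate variable.} Put $y_j=x_j-\mu_j$. Let $\rho_j^2=s\varrho^2$ for $j\in J$ and $\rho_j^2=2k\varrho^2$ for $j\in I$, so that $\sum_{l\ne j}\Omega_{jl}^2\le\rho_j^2$. Regress $y_a$ on the other columns and split the residual into two independent parts:
\[
y_a=H+\sqrt{1-v^2}\,G',\qquad H=-\sum_{j\ne a}(\Omega_{aj}/\Omega_{aa})y_j+\rho_aG.
\]
Here $G,G'\sim\gamma$ are independent of each other and of the other columns, and $v^2\in[\rho_a^2,9\rho_a^2]$ is the variance of an entry of $H$.

Order the columns $j\ne a$ arbitrarily. Given $(H,y_{<j})$, the column $y_j$ has law $N(\lambda_jz_j,(1-\lambda_j^2)I_N)$, where $z_j\sim\gamma$ is a linear function of $(H,y_{<j})$. Conditioning on all the columns other than $a$ and $j$ can only increase the precision, so
\[
(1-\lambda_j^2)^{-1}\le\Omega_{jj}+4\Omega_{aj}^2/\rho_a^2\le6.
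\]
Also, $1-1/\Omega_{jj}$ is the variance explained by the other columns, which is at most $8\rho_j^2$. Hence $\lambda_j^2\le16\rho_j^2+4\Omega_{aj}^2/\rho_a^2$. It follows that $\sum_j\lambda_j^2\le C$ and $v^2\lambda_j^2\le C\varrho^2$. If $a,j\in J$, then moreover $v^2\lambda_j^2\le Cs^2\varrho^4\le C\varrho^2s/k$. With $B=6N\max_j\lambda_j^2+L$, the hypotheses give
\begin{equation}\label{eq:budget}
v^2\Big(\sum_j\lambda_j^2r_j+BL\Big)\le C\varrho^2k^2L^2=CN^{-2\nu}L^2.
\end{equation}

\emph{A tail bound for the information about $H$.} Let $p_j(\cdot\mid z)$ be the law of $\ell_j$ given $z_j=z$, and let $p_j$ be its marginal law. Put $u_j=p_j(\ell_j\mid z_j)/p_j(\ell_j)$. Each of the ratios
\[
\frac{\prod_jp_j(\ell_j)}{P(\ell)},\qquad\prod_j\frac{P(\ell_j\mid H,\ell_{<j})}{p_j(\ell_j\mid z_j)}
\]
has mean at most one. For the second, condition successively on $(H,y_{<j},\ell_{<j})$. So, except with probability $2e^{-L}$,
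\begin{equation}\label{eq:info}
\log\frac{P(\ell\mid H)}{P(\ell)}\le\sum_j\log u_j+2L.
\end{equation}
Data processing for the $\chi^2$-divergence gives $\E u_j\le(1-\lambda_j^2)^{-N}\le e^{6N\lambda_j^2}$. Hence $\log u_j\le B$ except with probability $e^{-L}$.

Define $g(u)=(\sqrt u-1)\{1+\min(\log_+u,B)\}^{1/2}$. As a function of $\sqrt u$, it is $C\sqrt B$-Lipschitz. We have $g(u)^2\le C(u\log u-u+1)$, and the reverse inequality holds up to a constant for $u\le e^B$. Further,
\begin{equation}\label{eq:g}
u\exp\{\min(\log u,B)/B\}\le1+(1+1/B)(u-1)+Cg(u)^2/B.
\end{equation}
For $u\le e^B$, this holds because the second derivative of $u^{1+1/B}$ is at most $2e/(Bu)$. For $u>e^B$, it holds because $g(u)^2\ge cBu$.

Put $\phi_j(z)^2=\sum_\ell p_j(\ell)\,g\{p_j(\ell\mid z)/p_j(\ell)\}^2$. Entropy decay and the bound $\mathsf I(z_j;y_j)\le3N\lambda_j^2$ give
\[
\E\phi_j(z_j)^2\le C\,\mathsf I(z_j;\ell_j)\le C\lambda_j^2r_j.
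\]
By data processing, the Hellinger distance between $p_j(\cdot\mid z)$ and $p_j(\cdot\mid z')$ is at most $C\lambda_j\|z-z'\|_2$. So $\phi_j$ is $C\lambda_j\sqrt B$-Lipschitz. Concentration gives $\phi_j(z_j)^2\le C\lambda_j^2(r_j+BL)$ except with probability $e^{-L}$.

Averaging \eqref{eq:g} over $p_j$ shows that the partial products of
\[
\exp\big[\{\min(\log u_j,B)-C\phi_j(z_j)^2\}/B\big]
\]
form a supermartingale. Thus $\sum_j\min(\log u_j,B)\le C\sum_j\phi_j(z_j)^2+BL$ except with probability $e^{-L}$. Combining these bounds, the left side of \eqref{eq:info} is at most $R_0=C(\sum_j\lambda_j^2r_j+BL)$, except with probability $CNe^{-L}$.

\emph{Smoothing.} Let $f$ be the conditional density of $H'=(H+\mu_a)/v$ given $\ell$, with respect to $\gamma$. Then $F=U_vf$, and
\[
\log f(H')=\log\frac{P(\ell\mid H)}{P(\ell)}+\frac{\mu_a^\top H}{v^2}+\frac{\|\mu_a\|_2^2}{2v^2}.
\]
Except with probability $CNe^{-L}$, this is at most $R=R_0+\|\mu_a\|_2^2/v^2+L$. By \eqref{eq:budget}, $v^2R\le N^{-\nu}$.

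Put $\tilde f=f\,\ind(f\le e^R)$. Then $\E\|f-\tilde f\|_1\le CNe^{-L}$, and hypercontractivity gives
\[
\|U_{1/\sqrt R}\tilde f\|_2\le\|\tilde f\|_{1+1/R}\le e.
\]
Let $F^D$ be the part of $U_v\tilde f$ of degree at most $D$. Its $L^2$-norm is at most $e$. The remainder has $L^2$-norm at most $e(v^2R)^{D/2}\le eN^{-12}$. Since $U_v$ contracts $L^1$, the lemma follows.
\end{proof}

The last lemma uses the duality between moment matching and polynomial approximation, as in \citet{LNS} and \citet{CL}.

\begin{lemma}\label{lem:mom}
Let $0<e_0\le h$ and $D\ge1$. There is a random variable $\zeta$ with $|\zeta+e_0|\le h$, $P(\zeta\ne0)\le D^2e_0/h$, and $\E(\zeta+e_0)^i=0$ for all odd $i\le D$. If $h\|y\|_2\le1/2$ and $G\sim\gamma$ is independent of $\zeta$, then the laws of $G+(\zeta+e_0)y$ and $G-(\zeta+e_0)y$ are within $(h\|y\|_2)^D$ in total variation.
\end{lemma}

\begin{proof}
By Markov's polynomial inequality, every odd polynomial $f$ of degree at most $D$ satisfies $|f(e_0)|\le D^2(e_0/h)\sup_{[-h,h]}|f|$. The Hahn--Banach and Riesz theorems give a signed measure $\lambda$ on $[-h,h]$, with $\|\lambda\|\le D^2e_0/h$, such that $\int f\,d\lambda=-f(e_0)$ for all these $f$. Reflecting its negative part about zero, we may take $\lambda\ge0$. Give $\zeta+e_0$ the law $(\delta_{e_0}+\lambda)/(1+\|\lambda\|)$, where $\delta_{e_0}$ is a point mass.

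Expand the two mixture densities in Hermite polynomials along $y$. Half their difference contains only odd degrees $i>D$. The term of degree $i$ has $L^2(\gamma)$-norm at most $(h\|y\|_2)^i/\sqrt{i!}$. Summing over $i$ gives the bound.
\end{proof}

\end{document}
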